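\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\I}{\mathbb{I}}

\title{On design-unbiased classification by \\ algorithmic Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine Learning (ML) predictions can be tuned to be exactly unbiased for a finite population total. However, tuned class probabilities may be negative, and converting them to labels then brings the bias back. We study classifiers whose label counts are design-unbiased for every population. We give a necessary and sufficient condition on the sampling design for one to exist. For a broad class of fixed-size designs with unequal probabilities, we tune any ML algorithm into such a classifier, without requiring representative training. With $K$ classes and inclusion probabilities between $\pi_{\min}$ and a constant below one, the variance exceeds that of an unconstrained unbiased estimator by $O(K/\pi_{\min}^2)$, uniformly over populations and algorithms. This order cannot be improved. Given a consistent algorithm, the same classifier asymptotically attains the highest accuracy compatible with unbiasedness.
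\end{abstract}

\section{Introduction}

A statistical register or a land-cover map gives every unit a label, and its users obtain population figures by counting the labels. When the labels are observed in a probability sample and supplied by an ML algorithm elsewhere, one would like the counts to be unbiased over repeated sampling, and as many of the labels as possible to be correct.

Unbiasedness is well understood when the predictions may be arbitrary real numbers. The difference estimator is unbiased given a pre-trained algorithm (S\"arndal et al., 1992). Sanguiao-Sande and Zhang (2021) accommodate algorithms trained on the sample, by subsampling and Rao-Blackwellisation. An et al. (2026), building on the conditional cross-fitting of Lu et al. (2025), obtain exact unbiasedness together with asymptotic efficiency, under designs that make the folds conditionally independent.

Our starting point is Zhang et al. (2026). Their Proposition 2 states that any algorithm becomes design-unbiased once a weighted out-of-bag (OOB) error is subtracted from its predictions, provided the design yields \emph{representative training}. They verify this exactly for simple random sampling without replacement (SRS) and for Poisson sampling. They also observe that the tuned probabilities can leave $[0,1]$, and they leave open how to maximise classification accuracy subject to unbiased population estimation.

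None of these methods ensures that the estimate is a possible count of labels. Indeed, unbiasedness can be incompatible with staying in range, as shown by Hoeffding (1984) for multinomial parameters and by Robins et al. (2007) for independently missing outcomes. Meertens et al. (2019) avoid impossible counts by a Bayesian correction. Dong et al. (2024) maximise predicted accuracy while matching the label counts to a reference distribution. We shall use their matching step, but its counts are only as unbiased as the reference.

We address three questions. (i) Which designs admit an unbiased classifier? Theorem \ref{thm:exist} characterises them; Poisson sampling without certainty units is not among them. (ii) Can any algorithm be tuned to be unbiased \emph{and} in range, and at what cost? Theorem \ref{thm:main}, the main result, achieves this without representative training, at an additive variance cost of optimal order. (iii) How accurate can an unbiased classifier be? Theorem \ref{thm:acc} gives an upper bound and shows that our classifier approaches it.

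Sections \ref{sec:exist}, \ref{sec:tuning} and \ref{sec:acc} treat these questions in turn, and Section \ref{sec:final} concludes. The proofs are in Appendix \ref{app:proof}.

\section{Design-unbiased classification} \label{sec:exist}

Let $U=\{1,\dots,N\}$ have known features $x_i$ and fixed outcomes $y_i$. A sample $s\sim p(s)$ is drawn with inclusion probabilities $\pi_i>0$. Write $R=U\setminus s$, $n_R=|R|$ and $Y=\sum_{i\in U}y_i$.

Given $K\geq2$ classes, let $\mathbb{S}$ be the set of probability vectors in $\mathbb{R}^K$. A \emph{label} is a vertex of $\mathbb{S}$, so that $Y$ is the vector of class counts. An \emph{algorithm} is any rule returning $\mu(x,A)\in\mathbb{S}$ from the data of a training set $A$, possibly empty. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. For a random vector, $\|X\|^2=E|X|^2$ and $V(X)=\|X-EX\|^2$.

\paragraph{Definition} A \emph{classifier} assigns a label $\hat y_i$ to each $i\in R$, using the features, the sample data and independent random numbers. It is \emph{design-unbiased} if
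\[
\hat Y=\sum_{i\in s}y_i+\sum_{i\in R}\hat y_i
\]
satisfies $E(\hat Y)=Y$ for every population of labels.

\subsection{From totals to labels}

Call $T\in\mathbb{R}^K$ \emph{feasible} if $T_c\geq0$ for all $c$ and $\sum_cT_c=n_R$. The out-of-sample total of a classifier is always feasible. An OOB-tuned total need not be.

\begin{example} \label{ex:toy}
Let five units have features $0,2,5,9,14$, with only the second in class 1. Draw four units by SRS, and train the nearest-neighbour rule on SRS subsamples of three. According as unit $1,\dots,5$ is out of the sample, its OOB-tuned probability of class 1 is $\frac34,0,\frac34,-\frac14,-\frac14$ (Appendix \ref{app:toy}). The mean is $\frac15$, as unbiasedness requires. After truncation to $[0,1]$, which is implicit in randomised classification, the mean is $\frac3{10}$.
\end{example}

Any feasible $T$ can be turned into labels without bias. With $\omega$ uniform on $[0,1)$, systematic rounding gives
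\[
T'_c=\lfloor T_1+\dots+T_c+\omega\rfloor-\lfloor T_1+\dots+T_{c-1}+\omega\rfloor .
\]
Each $T'_c$ is $T_c$ rounded up or down and has conditional mean $T_c$. Hence $T'$ is feasible, and rounding adds at most $K/4$ to the variance. Following Dong et al. (2024), we then choose labels to
\begin{equation} \label{match}
\text{maximise }\sum_{i\in R}\langle\hat y_i,\mu(x_i,s)\rangle\quad\text{subject to}\quad\sum_{i\in R}\hat y_i=T'.
\end{equation}
This is a transportation problem. For $K=2$, it gives class 1 to the $T'_1$ units with the highest scores. We call the result \emph{the classifier based on $T$}. What remains is to find a good $T$ that is both feasible and unbiased.

\subsection{Existence}

\begin{theorem} \label{thm:exist}
A sampling design admits a design-unbiased classifier if and only if
\begin{equation} \label{hall}
\sum_{i\in A}(1-\pi_i)\leq E\{n_R\,\I(s\cap A\neq\emptyset)\}\qquad\text{for all }A\subseteq U.
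\end{equation}
\end{theorem}

The reason is that an unbiased classifier can never assign a class it has not seen. The samples that do contain the class must leave enough room to compensate.

\begin{coro} \label{cor:exist}
(a) If a non-empty domain $G$ has $\Pr(s\cap G=\emptyset)>0$, then no classifier is unbiased for $\sum_{i\in G}y_i$ in every population.

(b) Let the design have fixed size $n<N$, and let $\Pr(s\cap A=\emptyset)\leq\prod_{i\in A}(1-\pi_i)$ for all $A$. A design-unbiased classifier exists if
\begin{equation} \label{pimin}
(1-\pi_{\min})^{N-n}\leq\pi_{\min}.
\end{equation}
For all values of $N-n$ and $\pi_{\min}\leq\frac12$, there is such a design for which \eqref{pimin} is also necessary.
\end{coro}

Taking $G=U$ in (a) rules out Poisson sampling with all $\pi_i<1$. Representative training is therefore not sufficient for unbiased classification. Taking $G=\{i\}$ rules out unit-specific unbiased classification whenever $\pi_i<1$, a possibility raised by Zhang et al. (2026). Meanwhile, \eqref{pimin} is mild: it holds if $n_R\geq3$ and $\pi_{\min}\geq(\log n_R)/n_R$.

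\section{Tuning within the feasible range} \label{sec:tuning}

Our approach is to reveal the sample in random order and write the contribution of the algorithm as a martingale. Its increments can be reduced whenever the running total of some class is low. This causes no bias, as long as the decision precedes the next unit. Ordered estimators go back to Raj (1956), and martingale representations of sampling designs to Deville and Till\'e (1998).

\subsection{Stopped OOB tuning}

Let $s$ of size $n<N$ be drawn by SRS, and split by SRS into a training set $s_1$ and a test set $s_2$ of positive sizes $n_1$ and $n_2$. Write $\mu_i=\mu(x_i,s_1)$, and put $s_2$ in random order $j_1,\dots,j_{n_2}$. Let $\bar\mu_t$ be the mean of $\mu_i$ over $U\setminus(s_1\cup\{j_1,\dots,j_t\})$, and let
\[
Z_t=\frac{n_R}{n_2}\sum_{l=1}^t(\bar\mu_t-\mu_{j_l}),\qquad d=\frac{n_R}{n},\qquad L=\frac{N-n_1}{n_2}.
\]
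With $E_q$ the average over splits and orders given $s$, the OOB-tuned out-of-sample total of Zhang et al. (2026) is
\[
T^{\rm oob}=d\sum_{i\in s}y_i+E_q(Z_{n_2}).
\]
Let $\nu$ be the first $t\geq0$ at which a coordinate of $d\sum_{i\in s_1}y_i+Z_t$ is below $L$, or $\nu=n_2$ if there is none. Define $T^{\rm stop}$ by replacing $Z_{n_2}$ with $Z_\nu$.

\begin{proposition} \label{prop:stop}
For any algorithm, $T^{\rm stop}$ is feasible and the classifier based on it is design-unbiased. Moreover, with $P_c=Y_c/N$,
\[
\|T^{\rm stop}-T^{\rm oob}\|^2\leq n_2L^2\sum_{c=1}^K\Big[\exp\Big(-\frac{n_1P_c^2}{2}\Big)+\exp\Big\{-\frac{2}{n_2}\Big(\frac{d\,n_1P_c}{2L}-1\Big)_+^2\Big\}\Big].
\]
\end{proposition}

For instance, $d/L\geq\frac13$ if $n_1=n_2$ and $n\leq N/2$. The change to the OOB-tuned proportions is then exponentially small in $n$, provided no class is rare. We next remove both this proviso and the restriction to SRS.

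\subsection{Tuning without representative training}

Let the design have fixed size $n$. Put $w_i=1/\pi_i$, $W=1/\pi_{\min}$ and $\delta=1-\pi_{\max}$. We use two conditions.
\begin{itemize}
\item[(S)] $\Pr(i\in s\mid A\cup\{j\}\subseteq s)\leq\Pr(i\in s\mid A\subseteq s)$ for all $A\subset U$ and distinct $i,j\notin A$, whenever the left side is defined.
\item[(W)] $n\delta^2\geq40\,\pi_{\max}/\pi_{\min}$.
\end{itemize}
Condition (S) is the conditional Sen-Yates-Grundy condition of Chauvet and Gerber (2020), who verify it for the procedures of Chao and Till\'e and for the generalised Midzuno method. It also holds for all strongly Rayleigh designs, including stratified SRS and conditional Poisson, Sampford and ordered pivotal sampling (see Br\"and\'en and Jonasson, 2012). Joint inclusion probabilities may be zero. Condition (W) allows the ratio of the extreme weights to grow linearly with $n$. Certainty units can be set aside beforehand.

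These designs need not yield representative training. Suppose every sample of size $n$ is possible, and $s_1$ is an SRS fraction $\lambda\in(0,1)$ of $s$. By Lemma 1 of Zhang et al. (2026), representative training of all algorithms requires $\Pr(i\in s_2\mid s_1)=(1-\lambda)\pi_i/(1-\lambda\pi_i)$ for $i\notin s_1$. These probabilities must sum to $n_2$ for every $s_1$, which forces all the $\pi_i$ to be equal.

Put $s$ in uniformly random order $i_1,\dots,i_n$. Let
\[
\pi_i^t=\Pr(i\in s\mid i_1,\dots,i_t),\qquad\mu_i^t=\mu(x_i,\{i_1,\dots,i_{t-1}\}).
\]
For an array $h=(h_i)_{i\in U}$ of scalars or vectors, write
\[
\nabla_th=\sum_{i\in U}(\pi_i^t-\pi_i^{t-1})h_i .
\]
Products of arrays are taken unit by unit. Our benchmark is the unconstrained estimator
\begin{equation} \label{bench}
\tilde Y=\sum_{i\in s}w_iy_i-\sum_{t=1}^n\nabla_t(w\mu^t).
\end{equation}
It is unbiased, since each subtracted term has mean zero. If the algorithm is pre-trained, with predictions $g_i$, then $\tilde Y$ is exactly the difference estimator
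\[
\hat Y_g=\sum_{i\in U}g_i+\sum_{i\in s}w_i(y_i-g_i).
\]

We make \eqref{bench} feasible as follows. Let $M$ have entries $M(j,j)=\pi_j$ and $M(j,i)=\pi_i-\Pr(i\in s\mid j\in s)$ for $i\neq j$. Define $\Gamma=16W/\delta$, and define $v,b,a\in\mathbb{R}^N$ by
\begin{equation} \label{weights}
(n-1)v+Mv=nw,\qquad b_j=v_j-1-\frac{\Gamma}{n},\qquad a_j=n(w_j-1)-(n-1)b_j .
\end{equation}
These depend only on the design, and $v=w$ under equal probabilities. Start from $C_1=a_{i_1}y_{i_1}$. For $t=2,\dots,n$, compute
\begin{gather}
u_c=\exp(-C_{t-1,c}/\Gamma),\qquad\ell_c=1-u_c,\qquad\Lambda=\sum_c\ell_c, \notag\\
f^t_{ic}=\ell_c\big(\mu^t_{ic}+\langle u,\mu_i^t\rangle/\Lambda\big), \label{shrink}\\
C_t=C_{t-1}+b_{i_t}y_{i_t}-\nabla_t(vf^t). \label{update}
\end{gather}
In words, \eqref{shrink} withholds a share $u_c$ of the predicted probability of class $c$, and redistributes the withheld mass in proportion to $\ell$. The share is large only while the running total of that class is small.

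\begin{theorem} \label{thm:main}
Assume (S) and (W). For every population and every algorithm, $C_n$ is feasible, and the classifier based on $C_n$ satisfies
\begin{equation} \label{regret}
E(\hat Y)=Y\qquad\text{and}\qquad V(\hat Y)\leq V(\tilde Y)+800\,KW^2/\delta^2 .
\end{equation}
Moreover, for any fixed $g_1,\dots,g_N\in\mathbb{S}$,
\begin{equation} \label{oracle}
V(\tilde Y)^{1/2}\leq V(\hat Y_g)^{1/2}+2W\Big(\sum_{t=1}^nE|\mu^t_{i_t}-g_{i_t}|^2\Big)^{1/2}.
\end{equation}
\end{theorem}

When the weights are of order $N/n$ and $\delta$ is bounded away from zero, the cost in \eqref{regret} is $O(KN^2/n^2)$, whereas variances are typically of order $N^2/n$. Nothing is assumed about the stability or accuracy of the algorithm, and classes may be rare or absent. The order of the cost is the best possible.

\begin{proposition} \label{prop:lower}
Let $\pi_i=n/N\leq\frac12$ for all $i$, and $K\leq n+1$. There are a population and a pre-trained algorithm with $V(\tilde Y)=0$, for which every design-unbiased classifier has $V(\hat Y)\geq(K-1)W^2/32$.
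\end{proposition}

Averaging $C_n$ over several random orders before rounding preserves feasibility and \eqref{regret}, by convexity. Notice also that the proof of Theorem \ref{thm:main} only uses $y_i\in\mathbb{S}$. Taking $K=2$, it therefore gives unbiased in-range prediction of the total of any outcome in $[0,1]$.

\section{Classification accuracy} \label{sec:acc}

\subsection{The best accuracy under unbiasedness}

Let $\Phi=\sum_{i\in R}\I(\hat y_i=y_i)$. Like Godambe and Joshi (1965), we compare design-unbiased procedures by averaging over a model, which plays no part in their unbiasedness. Given the features, let the labels be independent of each other and of $s$, with $E(y_i)=\eta_i$. In this section, $E$ includes the model. Define
\[
\Phi^*=\max\Big\{\sum_{i\in U}(1-\pi_i)\langle z_i,\eta_i\rangle:\ z_i\in\mathbb{S},\ \sum_{i\in U}(1-\pi_i)(z_i-\eta_i)=0\Big\}.
\]

\begin{theorem} \label{thm:acc}
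Under any design, every design-unbiased classifier has $E(\Phi)\leq\Phi^*$, even if it uses the $\eta_i$. Under (S) and (W), the classifier of Theorem \ref{thm:main} has
\[
E(\Phi)\geq\Phi^*-E\sum_{i\in R}|\mu(x_i,s)-\eta_i|_1-\frac{\sqrt K}{2}\Big(W\sqrt{8n+800K/\delta^2}+3\sqrt N\Big).
\]
\end{theorem}

\begin{example}
Under SRS, let half the units have $\eta_i=(0.9,0.1)$ and the rest $\eta_i=(0.1,0.9)$. The randomised classifier studied by Zhang et al. (2026), given the true probabilities, has error rate $0.18$. The optimal error rate under unbiasedness is $1-\Phi^*/n_R=0.10$.
\end{example}

\subsection{k-Nearest Neighbour (kNN) classification}

Let the $(x_i,y_i)$ be independent and identically distributed (IID), with Euclidean features and $\eta(x)=E(y\mid x)$. Given $m$ training units, let kNN use $k_m$ neighbours, where $k_m\to\infty$ and $k_m/m\to0$, with ties handled as in Stone (1977). Stone's theorem states that its mean squared error $r_m$ for $\eta(x)$, at an independent feature vector $x$, tends to zero for every distribution.

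\begin{coro} \label{cor:knn}
Under SRS with $n\to\infty$ and $n/N$ bounded away from one, the classifier of Theorem \ref{thm:main} using kNN satisfies, for every such distribution,
\[
E|\hat Y-Y|^2\leq\frac{N^2}{n}\Big\{\Big(1-\frac nN\Big)E\big(1-|\eta(x)|^2\big)+o(1)\Big\},\qquad E(\Phi)=E(\Phi^*)-o(N).
\]
\end{coro}

The leading variance term is the Godambe-Joshi lower bound. Thus a single set of labels is exactly unbiased as soon as (W) holds, and is asymptotically optimal both for counting and for classifying.

\section{Summary of findings and future research} \label{sec:final}

Whether labels can have unbiased counts is decided by \eqref{hall}. Under (S) and (W), any algorithm can be tuned to produce such labels, at a variance cost of about one squared sampling weight per class, up to a constant factor. Some cost of this order is unavoidable.

We have not optimised the constants. With the constant 800, the bound \eqref{regret} is informative only for large samples, and performance in small samples remains to be studied. Its benchmark is \eqref{bench}; the comparison with the Rao-Blackwellised OOB-tuned total is that of Proposition \ref{prop:stop}. The recursion requires the $\pi_i^t$, which are explicit under stratified SRS and are again conditional Poisson probabilities under conditional Poisson sampling, but may be costly to compute otherwise.

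Cluster sampling generally violates (S) and needs separate treatment. Another topic for future study is design-based estimation of the variance and accuracy of the tuned classifier.

\appendix
\section{Proofs} \label{app:proof}

Theorem \ref{thm:exist}.
\begin{proof}
If class $c$ is absent from the sample, the data coincide with those from a population with $Y_c=0$. In that population, an unbiased $\hat Y_c\geq0$ must vanish almost surely. Hence, for any design-unbiased classifier,
\begin{equation} \label{unseen}
\hat Y_c=0\ \text{ almost surely on the event that class $c$ is absent from $s$.}
\end{equation}
Let class 1 be exactly $A$. The number of units in $R$ assigned to it has mean $\sum_{i\in A}(1-\pi_i)$, and by \eqref{unseen} is at most $n_R\I(s\cap A\neq\emptyset)$. This gives \eqref{hall}.

The converse is a supply-demand argument (Gale, 1957). Join a source to each unit $i$ with capacity $1-\pi_i$, each unit to the samples containing it with infinite capacity, and each sample to a sink with capacity $p(s)n_R$. Both the source and the sink capacities total $E(n_R)$. A finite cut with the units $A$ on the source side has capacity at least
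\[
\sum_{i\notin A}(1-\pi_i)+E\{n_R\I(s\cap A\neq\emptyset)\}\geq E(n_R).
\]
By the max-flow min-cut theorem, some flow $F$ saturates all source and sink arcs. Then $T=\sum_{i\in s}F(i,s)y_i/p(s)$ is feasible and has mean $\sum_i(1-\pi_i)y_i$. The classifier based on $T$ is therefore unbiased.
\end{proof}

\noindent Corollary \ref{cor:exist}.
\begin{proof}
(a) Take two populations agreeing outside $G$, with $G$ entirely in class 1 in one and entirely in class 2 in the other. In each, unbiasedness forces all of $G$ to be labelled correctly almost surely. But the two give the same data when $s$ misses $G$.

(b) Put $m=N-n$ and $r=1-\pi_{\min}$. If $|A|>m$, every sample meets $A$, and the right side of \eqref{hall} is $m=\sum_{i\in U}(1-\pi_i)$. If $|A|\leq m$, then concavity of $z\mapsto1-r^z$ and \eqref{pimin} bound the right side below by
\[
m(1-r^{|A|})\geq|A|(1-r^m)\geq|A|r\geq\sum_{i\in A}(1-\pi_i).
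\]
For necessity, take $m$ strata of two units, and independently draw one unit from each, with probabilities $\pi_{\min}$ and $r$. If $A$ consists of the first unit of each stratum, then \eqref{hall} reads $mr\leq m(1-r^m)$, which is \eqref{pimin}.
\end{proof}

\noindent Proposition \ref{prop:stop}.
\begin{proof}
Since $\bar\mu_t-\bar\mu_{t-1}=(\bar\mu_{t-1}-\mu_{j_t})/(N-n_1-t)$, we have
\[
Z_t-Z_{t-1}=L\,\frac{n_R}{N-n_1-t}\,(\bar\mu_{t-1}-\mu_{j_t}),
\]
where the fraction is at most one. Given $s_1,j_1,\dots,j_{t-1}$, the unit $j_t$ is uniform on the rest of $U$. So $Z_t$ is a martingale given $s_1$. Each increment has conditional second moment at most $L^2$, and each of its coordinates lies in a predictable interval of length at most $L$ containing zero.

Optional stopping gives $E(Z_\nu)=0$, hence unbiasedness. The coordinates of $Z_\nu$ sum to zero. Also $d\sum_{i\in s_1}y_i+Z_\nu\geq0$, since either $\nu=0$ or all coordinates were at least $L$ one step earlier. This gives feasibility.

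By Jensen's inequality and orthogonality of increments,
\[
\|T^{\rm stop}-T^{\rm oob}\|^2\leq\|Z_{n_2}-Z_\nu\|^2\leq n_2L^2\Pr(\nu<n_2).
\]
If $\nu<n_2$, then for some $c$ either $\sum_{i\in s_1}y_{ic}<n_1P_c/2$ or $\min_tZ_{tc}<L-dn_1P_c/2$. The two exponential terms bound the probabilities of these events, by Hoeffding's (1963) inequality for sampling without replacement and its maximal form for martingales.
\end{proof}

Theorem \ref{thm:main} requires a lemma, whose representation of the increments follows the calculation of Chauvet and Gerber (2020). Write $E_{t-1}$ for expectation given $i_1,\dots,i_{t-1}$. Any random numbers used by the algorithm are drawn in advance and included in this conditioning.

\begin{lemma} \label{lem:inc}
Assume (S). Given $i_1,\dots,i_{t-1}$, there is a stochastic matrix $M_t$ on the possible values of $i_t$, with $M_1=M$, which leaves the conditional law of $i_t$ invariant and satisfies
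\[
\nabla_th=h_{i_t}-(M_th)_{i_t}.
\]
If $h$ is fixed given $i_1,\dots,i_{t-1}$, then $E_{t-1}\nabla_th=0$ and $E_{t-1}|\nabla_th|^2\leq4E_{t-1}|h_{i_t}|^2$.
\end{lemma}

\begin{proof}
Let $A=\{i_1,\dots,i_{t-1}\}$. As the size is fixed and the order uniform, $\pi_i^{t-1}=\Pr(i\in s\mid A\subseteq s)$, and $i_t=j\notin A$ has conditional probability $\pi_j^{t-1}/(n-t+1)$. On the units where this is positive, put
\[
M_t(j,j)=\pi_j^{t-1},\qquad M_t(j,i)=\pi_i^{t-1}-\Pr(i\in s\mid A\cup\{j\}\subseteq s)\quad(i\neq j).
\]
All other units have $\pi_i^t=\pi_i^{t-1}$, so the formula for $\nabla_th$ holds. The entries are non-negative by (S), and each row sums to $(n-t+1)-(n-t)=1$. Invariance follows because $\pi_j^{t-1}M_t(j,i)$ is symmetric in $i$ and $j$. It gives the zero mean and, with Jensen's inequality, $E_{t-1}|(M_th)_{i_t}|^2\leq E_{t-1}|h_{i_t}|^2$. The triangle inequality completes the proof.
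\end{proof}

\noindent Theorem \ref{thm:main}.
\begin{proof}
\emph{Step 1: the weights.} By (W), $n>40$ and
\[
w_j-1\geq\delta/\pi_{\max}\geq40W/(n\delta),
\]
so $\Gamma/n\leq0.4(w_j-1)$. As $M$ is stochastic, $(n-1)I+M$ is invertible. The difference $\epsilon=v-w$ solves $(n-1)\epsilon+M\epsilon=w-Mw$. Therefore
\[
|\epsilon_j|\leq W/(n-2)\leq2W/n\leq(w_j-1)/20 .
\]
It follows that
\begin{equation} \label{vb}
0<v_j\leq1.05\,w_j,\qquad b_j\geq\frac{w_j-1}{2}\geq\frac{\delta w_j}{2}=\frac{8Ww_j}{\Gamma}\geq\frac{7v_j^2}{\Gamma}.
\end{equation}
From \eqref{weights} we also obtain
\begin{equation} \label{ab}
a_j=\Gamma+(Mb)_j,\qquad a_j-b_j=n(w_j-1-b_j)=\Gamma-n\epsilon_j\in[0,\Gamma+2W].
\end{equation}
In particular, $1+b_j\leq w_j$. Since $M$ leaves $\pi$ invariant, \eqref{weights} gives $\sum_j\pi_jv_j=N$, and hence $\sum_j\pi_jb_j=N-n-\Gamma$.

\emph{Step 2: feasibility.} Let $\sigma_t=\sum_cC_{tc}$. We show by induction that $C_t\geq0$ and $\sigma_t\geq\Gamma$. This holds at $t=1$ by \eqref{ab}. If it holds at $t-1$, then $0<u_c\leq1$ and
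\[
\Lambda\geq1-\prod_cu_c\geq1-e^{-1}>5/8 .
\]
Thus $f_i^t$ is well defined and lies in $\mathbb{S}$, and $f^t_{ic}\leq2.6\,\ell_c\leq2.6\,C_{t-1,c}/\Gamma$. By Lemma \ref{lem:inc}, coordinate $c$ of $\nabla_t(vf^t)$ is at most
\[
v_{i_t}f^t_{i_tc}\leq2.73\,(W/\Gamma)\,C_{t-1,c}\leq C_{t-1,c},
\]
so $C_t\geq0$. Since $v-b$ is constant,
\[
\sigma_t-\sigma_{t-1}=b_{i_t}-\nabla_tv=b_{i_t}-\nabla_tb=(M_tb)_{i_t}\geq0,
\]
which completes the induction. Moreover, $\sigma_1=\Gamma+b_{i_1}-\nabla_1b$ and $\sum_t\nabla_tb=\sum_{i\in s}b_i-\sum_i\pi_ib_i$. Hence $\sigma_n=\Gamma+\sum_i\pi_ib_i=N-n$.

\emph{Step 3: unbiasedness.} Before rounding, the estimator is
\[
Y^\circ=\sum_{i\in s}y_i+C_n=H+\sum_{i\in s}(1+b_i)y_i-\sum_{t=2}^n\nabla_t(vf^t),
\]
where $H=(a_{i_1}-b_{i_1})y_{i_1}$. By \eqref{ab}, $E(H)=Y-\sum_j\pi_j(1+b_j)y_j$. Thus $Y^\circ-Y=\sum_tX_t$, where
\[
X_1=H-E(H)+\nabla_1\{(1+b)y\},\qquad X_t=\nabla_t\{v(y-f^t)\}-\frac\Gamma n\nabla_ty\quad(t\geq2).
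\]
These are martingale differences, so $E(Y^\circ)=Y$ and $V(Y^\circ)=\sum_t\|X_t\|^2$. Likewise, $V(\tilde Y)=\sum_t\|\tilde X_t\|^2$ with $\tilde X_t=\nabla_t\{w(y-\mu^t)\}$.

\emph{Step 4: the cost of one step.} Fix $t\geq2$ and put
\[
\alpha=\nabla_t(vy),\qquad\zeta=\nabla_t(v\mu^t),\qquad\xi=\nabla_t(vf^t).
\]
The coordinates of each sum to $\nabla_tv$. By linearity of \eqref{shrink}, $\xi_c=\ell_c\theta_c$, where $\theta_c=\zeta_c+\tau$ and $\tau=\langle u,\zeta\rangle/\Lambda$. Hence $\zeta_c-\xi_c=u_c\theta_c-\tau$. Introduce the positive semidefinite symmetric form
\[
\beta(z,z')=\sum_cu_cz_cz'_c+\langle u,z\rangle\langle u,z'\rangle/\Lambda,
\]
for which $\beta(\zeta,z)=\sum_cu_c\theta_cz_c$. As the coordinates of $2\alpha-\zeta-\xi$ sum to zero,
\begin{align*}
|\alpha-\xi|^2-|\alpha-\zeta|^2&=\langle\zeta-\xi,\,2\alpha-\zeta-\xi\rangle=\sum_cu_c\theta_c(2\alpha_c-\zeta_c-\xi_c)\\
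&=2\beta(\zeta,\alpha)-\beta(\zeta,\zeta)-\sum_cu_c\ell_c\theta_c^2\\
&\leq\beta(\alpha,\alpha)-\sum_cu_c\xi_c^2 .
\end{align*}
Define
\[
D_t=E_{t-1}\big(v_{i_t}^2\langle u,y_{i_t}\rangle\big),\qquad Q_t=\sum_cu_cE_{t-1}(\xi_c^2).
\]
Apply Lemma \ref{lem:inc}, using $y_{ic}^2\leq y_{ic}$ and $\langle u,y_i\rangle^2\leq\langle u,y_i\rangle$. Both $\sum_cu_cE_{t-1}\alpha_c^2$ and $E_{t-1}\langle u,\alpha\rangle^2$ are then at most $4D_t$. Since $4(1+1/\Lambda)\leq11$,
\begin{equation} \label{onestep}
E_{t-1}|\alpha-\xi|^2-E_{t-1}|\alpha-\zeta|^2\leq11D_t-Q_t .
\end{equation}

\emph{Step 5: summing the costs.} As in classical ruin bounds, we use an exponential potential, $\Psi_t=\sum_c\exp(-C_{tc}/\Gamma)$. By \eqref{update},
\[
\Psi_t=\sum_cu_c\exp(\kappa_c-\rho_c),\qquad\kappa_c=\xi_c/\Gamma,\quad\rho_c=b_{i_t}y_{i_tc}/\Gamma\geq0 .
\]
By Lemma \ref{lem:inc} and Step 1, both $|\kappa_c|$ and $\rho_c$ are at most $1.05W/\Gamma<0.066$. In this range,
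\[
e^{\kappa-\rho}\leq e^\kappa-\rho e^{\kappa-\rho}\leq1+\kappa+0.55\kappa^2-0.87\rho .
\]
Using $E_{t-1}\xi=0$, \eqref{vb} and $0.87\times7>0.55\times11$, we obtain
\[
E_{t-1}\Psi_t\leq\Psi_{t-1}-0.55\,\Gamma^{-2}(11D_t-Q_t).
\]
Since $\Psi_1\leq K$ and $\Psi_n\geq0$, it follows that
\begin{equation} \label{sum}
\sum_{t=2}^nE(11D_t-Q_t)\leq1.82\,K\Gamma^2 .
\end{equation}

\emph{Step 6: the remaining terms.} We use Lemma \ref{lem:inc}, $W\leq\Gamma/16$, $n>40$ and the fact that $\mathbb{S}$ has diameter $\sqrt2$. First, $\|X_1\|\leq\Gamma+4W\leq1.25\,\Gamma$ by \eqref{ab}. For $t\geq2$, we have $\|\alpha-\xi\|\leq3W$ and $\|X_t-(\alpha-\xi)\|\leq2\Gamma/n$, so
\[
\|X_t\|^2-\|\alpha-\xi\|^2\leq12W\Gamma/n+4\Gamma^2/n^2\leq0.85\,\Gamma^2/n .
\]
Similarly, $\|\tilde X_t\|\leq3W$, and $\alpha-\zeta-\tilde X_t=\nabla_t\{\epsilon(y-\mu^t)\}$ has norm at most $6W/n$, so
\[
\|\alpha-\zeta\|^2-\|\tilde X_t\|^2\leq37W^2/n\leq0.15\,\Gamma^2/n .
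\]
Combine these bounds with \eqref{onestep} and \eqref{sum}, and add the rounding variance. As $K\geq2$,
\[
V(\hat Y)-V(\tilde Y)\leq(1.82K+2.57)\Gamma^2+K/4\leq800\,KW^2/\delta^2 .
\]
Finally, $\tilde Y-\hat Y_g=\sum_t\nabla_t\{w(g-\mu^t)\}$ is a sum of martingale differences. Lemma \ref{lem:inc} and the triangle inequality give \eqref{oracle}.
\end{proof}

\noindent Proposition \ref{prop:lower}.
\begin{proof}
Give each of the classes $1,\dots,K-1$ exactly $\lfloor W/2\rfloor\geq W/4$ units, and put the rest in class $K$. Let the features identify the classes, and let the pre-trained algorithm return $y_i$, so that $\tilde Y=Y$. By the union bound, each of the first $K-1$ classes is missed by $s$ with probability at least $\frac12$. By \eqref{unseen}, each contributes at least $\frac12(W/4)^2$ to $V(\hat Y)$.
\end{proof}

\noindent Theorem \ref{thm:acc}.
\begin{proof}
For $i\in R$, the label $\hat y_i$ is independent of $y_i$ given $s$. Hence $E(\Phi)=E\sum_{i\in R}\langle\hat y_i,\eta_i\rangle$. For an unbiased classifier, the vectors $z_i=E(\hat y_i\mid i\notin s)$, arbitrary if $\pi_i=1$, satisfy the constraint defining $\Phi^*$. Their objective value is $E(\Phi)$, which proves the upper bound.

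Now let $(z_i)$ attain $\Phi^*$, and put $\Delta=T'-\sum_{i\in R}z_i$. By moving a total mass $|\Delta|_1/2$ between classes, we obtain $z'_i\in\mathbb{S}$ with $\sum_{i\in R}z'_i=T'$ and
\[
\sum_{i\in R}\langle z'_i,\eta_i\rangle\geq\sum_{i\in R}\langle z_i,\eta_i\rangle-|\Delta|_1/2 .
\]
A transportation problem with integer margins has an integer optimum, so \eqref{match} implies $\sum_{i\in R}\langle\hat y_i-z'_i,\mu(x_i,s)\rangle\geq0$. The coordinates of $\hat y_i-z_i'$ lie in $[-1,1]$. Therefore
\[
E(\Phi)\geq\Phi^*-E\sum_{i\in R}|\mu(x_i,s)-\eta_i|_1-\sqrt K\,\|\Delta\|/2 .
\]
By the constraint on $(z_i)$,
\[
\Delta=(\hat Y-Y)+\sum_{i\in R}(y_i-\eta_i)-\sum_{t=1}^n\nabla_t(\eta-z).
\]
Lemma \ref{lem:inc} gives $V(\tilde Y)\leq8nW^2$ in every population, so by \eqref{regret} the first term has norm at most $W\sqrt{8n+800K/\delta^2}$. The second has norm at most $\sqrt{N-n}$ by independence, and the third at most $\sqrt{8n}$ by Lemma \ref{lem:inc}. Finally, $\sqrt{N-n}+\sqrt{8n}\leq3\sqrt N$.
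\end{proof}

\noindent Corollary \ref{cor:knn}.
\begin{proof}
Condition (W) holds for large $n$. Take $g_i=\eta(x_i)$ in \eqref{oracle}. By independence of the residuals,
\[
E|\hat Y_g-Y|^2=N(N/n-1)E\big(1-|\eta(x)|^2\big).
\]
The ordered sample is IID under the model, so $\sum_tE|\mu^t_{i_t}-g_{i_t}|^2=\sum_tr_{t-1}=o(n)$. Averaging \eqref{regret} and \eqref{oracle} over the model, with Minkowski's inequality, gives the first claim. The second follows from Theorem \ref{thm:acc}, whose last two terms have expected magnitudes at most $N\sqrt{Kr_n}$ and $O(N/\sqrt n)$.
\end{proof}

\section{Details of Example \ref{ex:toy}} \label{app:toy}

Each training set omits one of the four sample units. The tuned probability is the mean prediction for the out-of-sample unit over these four sets, minus the mean OOB error.
\begin{center}
\begin{tabular}{lccccc} \toprule
Out-of-sample unit & 1 & 2 & 3 & 4 & 5\\ \midrule
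Mean prediction for that unit & $3/4$ & 0 & $3/4$ & 0 & 0\\
OOB predictions of class 1 & 1 & 0 & 1 & 2 & 2\\
Sample units in class 1 & 1 & 0 & 1 & 1 & 1\\
Mean OOB error & 0 & 0 & 0 & $1/4$ & $1/4$\\
Tuned probability & $3/4$ & 0 & $3/4$ & $-1/4$ & $-1/4$\\ \bottomrule
\end{tabular}
\end{center}

\end{document}
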